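\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ALG}{\textsc{Aligator}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Proof of the Optimal Rate for TV-Denoising\\ by Adaptive Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online estimation of a function with Total Variation (TV) at most $C_n$ from $n$ noisy evaluations that arrive in an arbitrary order. \citet{bzw} showed that their algorithm \ALG{} has cumulative squared error $\tilde O(n^{1/3}C_n^{2/3})$ with high probability, without knowing $C_n$. We give a short, self-contained proof of this theorem for the same algorithm and the same learning rate. Integrating the noise out of the weight update bounds the estimation error directly, with no detour through regret or Freedman's inequality. A count of dyadic intervals then gives the rate.
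\end{abstract}

\section{Introduction}

\emph{Total variation} denoising \citep{rof} is designed for signals that may be flat in one region and jump in another. The underlying statistical problem is to recover $f$ from $n$ evaluations in Gaussian noise, given that
\begin{equation}\label{eq:tv}
\sum_{i=2}^n |f(x_i)-f(x_{i-1})|\le C_n .
\end{equation}
The minimax rate for the total squared error is $n^{1/3}C_n^{2/3}$, and wavelet shrinkage attains it up to logarithmic factors with no knowledge of $C_n$ \citep{dj}.

\citet{bzw} discovered that a \emph{Strongly Adaptive} online learner does equally well, even if it must predict each value before observing it and an adversary chooses the order of the queries. Their algorithm, \ALG{}, is an exponentially weighted mixture of running averages over dyadic intervals. In this paper we prove their theorem using only Gaussian moment and tail bounds and the inequalities of Markov and Jensen.

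\subsection{Problem Setup}

We use the protocol of \citet{bzw}, shown in Fig.~\ref{fig:protocol}. Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\begin{enumerate}
\item The adversary fixes public points $x_1<\dots<x_n$, a hidden function $f$ satisfying \eqref{eq:tv}, and a hidden sequence $i_1,\dots,i_n\in[n]$, in which repetitions are allowed. Write $\theta_t=f(x_{i_t})$.
\item In round $t=1,\dots,n$ the learner sees $i_t$, predicts $\hat y_t$, and then observes $y_t=\theta_t+\epsilon_t$. The $\epsilon_t$ are independent $N(0,\sigma^2)$ variables.
\item The learner's error is $\sum_{t=1}^n(\hat y_t-\theta_t)^2$.
\end{enumerate}
\end{minipage}}
\caption{\emph{The online estimation game.}}
\label{fig:protocol}
\end{figure}

\noindent\textbf{Assumption 1.} The learner knows a number $B>0$ with $\max_{i}|f(x_i)|\le B$.

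\subsection{Notes on novelty and contributions}

The algorithm and the rate belong to \citet{bzw}; our contribution is the proof. Their analysis has six lemmas and a corollary. It also imports four results: a regret bound for sleeping experts, exp-concavity of the squared loss on bounded data, a Freedman type inequality, and a decomposition of arbitrary intervals into dyadic ones. Ours has two lemmas and a counting argument, and imports none of these results. Two changes account for the difference.

\begin{enumerate}
\item \emph{The estimation error is read from the weights.} The original proof conditions on bounded noise and bounds the regret on the observed losses. It then converts regret to estimation error by a variance bound and two applications of Freedman's inequality. We compute the conditional mean of the ratio of two successive weights of an expert. This Gaussian integral already compares the estimation errors of the learner and the expert, and the ratios telescope.

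\item \emph{The partition ignores the queries.} The original proof builds bins greedily, balancing the variation in each bin against its number of queries. It counts them by a convexity argument, treats the last bin separately, and covers each bin by experts. We take the maximal dyadic intervals on which $f$ oscillates by at most one fixed threshold. These are already experts, and all we need to know about the queries is that there are $n$ of them.
\end{enumerate}

We keep the original plan of summing local errors over a partition, and the original split of a running average's error into bias and noise.

\subsection{Related Work}

\citet{bw19} obtained the optimal online rate for the order $i_t=t$ using wavelets. After \citet{bzw}, the work closest to ours is \citet{cg22}, who prove oracle inequalities for sleeping experts on dyadic rectangles and deduce rates for bounded variation from a separate approximation theorem. Their passage from regret to estimation error is short because it is made in expectation. Their algorithm also truncates the data, and their protocol excludes repeated queries.

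The same rate arises as a dynamic regret bound for curved losses. It has been derived from KKT conditions \citep{bw21}, from mixability \citep{zzs}, and from a short reduction to switching regret \citep{wang26}, which ends with the same kind of trade-off as our \eqref{eq:tradeoff}. These results measure variation along time, and in Fig.~\ref{fig:protocol} that variation can be of order $nC_n$. A spatial version of the last reduction would still need a switching regret bound for \ALG{} on unbounded data, followed by a high probability conversion to estimation error. Our first change removes both steps.

The tools we combine are known. The telescoping of sleeping experts' weights goes back to \citet{fssw}. Taking the expectation over the noise before applying Jensen's inequality is the ``exponential concavity in the mean'' of \citet[Theorem 4.2]{jrt}, and Lemma~\ref{lem:round} is a version of their argument for Gaussian regression. Dividing a product by its conditional means and applying Markov's inequality is standard in sequential prediction; see for example \citet{zhang05}. Splitting dyadic intervals until a local error falls below a threshold is due to \citet{bs}, and uniform approximation of bounded variation functions by step functions goes back to Kahane. See \citet[Section 3]{devore} for both, and \citet{cg21} for dyadic partitions in offline estimation of such functions.

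\section{Preliminaries}

\subsection{Geometric Cover}\label{sec:gc}

A \emph{dyadic interval} is a set $\{j2^k,\dots,(j+1)2^k-1\}$ with integers $j,k\ge0$. Any two are nested or disjoint, and each is one half of a unique dyadic interval, its \emph{parent}. Let $\cE$ be the family of dyadic intervals contained in $[n]$. This is the Geometric Cover of \citet{dgs}, restricted to $[n]$. Its members have at most $\log_2(2n)$ different lengths, and $|\cE|\le\sum_{k\ge0}n2^{-k}=2n$. For $I\in\cE$ define
\[
\cT(I)=\{t\in[n]: i_t\in I\},\qquad \omega(I)=\max_{i,j\in I}|f(x_i)-f(x_j)| .
\]
The oscillation $\omega(I)$ is at most $2B$. By \eqref{eq:tv}, the oscillations of disjoint intervals sum to at most $C_n$.

\subsection{Sleeping Experts and Specialist Aggregation Algorithm (SAA)}

SAA \citep{fssw,akcv} keeps a weight for each expert $I\in\cE$, starting from $u_{1,I}=1/|\cE|$. In round $t$ the experts in a set $A_t$ are awake and incur losses $\ell_{t,I}$. For $I\in A_t$ it sets
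\begin{equation}\label{eq:saa}
w_{t,I}=\frac{u_{t,I}}{\sum_{J\in A_t}u_{t,J}},\qquad
u_{t+1,I}=\frac{u_{t,I}\,e^{-\ell_{t,I}}}{\sum_{J\in A_t}w_{t,J}\,e^{-\ell_{t,J}}},
\end{equation}
and it leaves the other weights unchanged. The update preserves the total weight, so $0<u_{t,I}\le1$ always.

\section{Main Results}

\subsection{Algorithm}

The prediction $\cA_I(t)$ of expert $I$ is the average of the observations $y_s$ with $s\in\cT(I)$ and $s<t$, or $0$ if there are none. \ALG{} with learning rate $\eta$ runs SAA with
\[
A_t=\{I\in\cE: i_t\in I\},\qquad
\hat y_t=\sum_{I\in A_t}w_{t,I}\,\cA_I(t),\qquad
\ell_{t,I}=\eta\,(y_t-\cA_I(t))^2 .
\]

\subsection{Performance Guarantees}

The following is Theorem 5 of \citet{bzw}, with explicit constants.

\begin{theorem}\label{thm:main}
Let Assumption 1 hold in the game of Fig.~\ref{fig:protocol}. Fix $\delta\in(0,1)$, put $L=\log(2n/\delta)$, and run \ALG{} with
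\[
0<\eta\le\frac1{8(B+\sigma\sqrt L)^2}.
\]
Let $\Lambda=L^2/\eta$. Then with probability at least $1-\delta$,
\[
\sum_{t=1}^n(\hat y_t-\theta_t)^2\le 69\,\Lambda^{2/3}\,n^{1/3}C_n^{2/3}+189\,\Lambda .
\]
For the largest permitted $\eta$, which is the choice of \citet{bzw}, we have $\Lambda=8L^2(B+\sigma\sqrt L)^2$. The error is then $\tilde O(n^{1/3}C_n^{2/3}+1)$, where $\tilde O$ hides $B$, $\sigma$ and powers of $L$.
\end{theorem}

\begin{proof}[Proof Sketch]
If the learner's estimation error on an interval were much larger than that of the interval's expert, then with high probability the expert's weight would grow beyond $1$. Hence the learner's error on each $I\in\cE$ is at most $6|\cT(I)|\,\omega(I)^2+\tilde O(1)$. For $M\ge1$, the maximal intervals in $\cE$ with $\omega(I)\le C_n/M$ partition $[n]$ into $\tilde O(M)$ parts. The total error is therefore $\tilde O(nC_n^2/M^2+M)$, and we optimize $M$. The complete proof is in Appendix~\ref{app:proofs}.
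\end{proof}

\begin{remark}
The additive term is implicit in the original statement and appears in the last display of its proof. It is absorbed by the first term, up to $\tilde O(1)$ factors, when $C_n\ge n^{-1/2}$. It cannot be dropped in general: $f\equiv B$ has no variation but costs $B^2$ in the first round.
\end{remark}

\begin{remark}
For fixed $B,\sigma,\delta$ and the original learning rate, the coefficient of $n^{1/3}C_n^{2/3}$ in Theorem~\ref{thm:main} is $O(\log^2n)$. The coefficient displayed in the original proof is $O(\log^4n)$.
\end{remark}

\section{Extensions}

\textbf{Adaptive adversaries and sub-Gaussian noise.} \citet{bzw} remark that the adversary may react to the learner. Our proof covers this case with the same constants. Let $i_t$ and $\theta_t$ be determined by the history before round $t$, and suppose that, given this history, $e^{s\epsilon_t}$ has mean at most $e^{s^2\sigma^2/2}$ for all real $s$. Suppose also that at the end of the game $\theta_t=f(x_{i_t})$ for all $t$, for some $f$ satisfying \eqref{eq:tv} and Assumption 1.

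Only the tail bound in the proof of Lemma~\ref{lem:interval} needs a new justification. Let $\xi_t$ indicate that $t$ is among the first $q$ elements of $\cT(I)$. It is determined before $\epsilon_t$ is drawn, so successive conditioning gives $\E\exp\big(\sum_t\xi_t(s\epsilon_t-s^2\sigma^2/2)\big)\le1$. Since $\sum_t\xi_t\le q$, we get $\E\exp(s\sum_t\xi_t\epsilon_t)\le e^{qs^2\sigma^2/2}$, and Chernoff's bound gives the same tail as in the Gaussian case. The rest carries over. Lemma~\ref{lem:round} uses only the bound on the moment generating function. The product $Z_I$ may be taken over all rounds, as sleeping rounds contribute a factor $1$. The partition may be chosen after the game ends.

\section{Concluding Discussion}

The guarantee for \ALG{} follows from a local error bound, obtained directly from the weight update, and a count of dyadic intervals. The TV constraint enters only through the count. The same local bound therefore gives a rate for any class of bounded functions that admit small dyadic partitions of low oscillation.

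\appendix

\section{Proofs of Technical Results}\label{app:proofs}

\subsection{Proof strategy for Theorem~\ref{thm:main}}

We treat one round, then one interval, and then sum over a partition. Since $L\ge\log4>1$, the hypothesis on $\eta$ gives
\begin{equation}\label{eq:eta}
2B+\sigma\sqrt{8L}\le\eta^{-1/2},\qquad\text{and hence}\qquad 8\eta\sigma^2\le8\eta\sigma^2L\le1 .
\end{equation}

\begin{lemma}[One round]\label{lem:round}
Let $\epsilon\sim N(0,\sigma^2)$ with $8\eta\sigma^2\le1$. Let $(w_J)$ be a finite probability vector, let $(d_J)$ be real numbers with $\eta d_J^2\le1$, and put $\bar d=\sum_Jw_Jd_J$. Then for every index $I$,
\[
\E\sum_Jw_J\,e^{\eta(\epsilon-d_I)^2-\eta(\epsilon-d_J)^2}\le\exp\Big(\frac\eta2\big(3d_I^2-\bar d^{\,2}\big)\Big).
\]
\end{lemma}

\begin{lemma}[One interval]\label{lem:interval}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$, all $I\in\cE$ satisfy
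\[
\sum_{t\in\cT(I)}(\hat y_t-\theta_t)^2\le6\,|\cT(I)|\,\omega(I)^2+\frac{21L}\eta .
\]
\end{lemma}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The exponent equals $\eta(d_I^2-d_J^2)+2\eta(d_J-d_I)\epsilon$, and
\[
\log\E\,e^{2\eta(d_J-d_I)\epsilon}=2\eta^2\sigma^2(d_J-d_I)^2\le\frac\eta2(d_I^2+d_J^2).
\]
So the left side is at most $e^{3\eta d_I^2/2}\sum_Jw_Je^{-\eta d_J^2/2}$. The function $x\mapsto e^{-\eta x^2/2}$ is concave on the interval $\eta x^2\le1$. By Jensen's inequality the last sum is at most $e^{-\eta\bar d^{\,2}/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
For $t\in\cT(I)$ let $d_{t,I}=\cA_I(t)-\theta_t$, so that $\hat y_t-\theta_t=\sum_{J\in A_t}w_{t,J}d_{t,J}$.

\medskip\noindent\emph{The experts.}
For $I\in\cE$ and $1\le q\le|\cT(I)|$, the average noise over the first $q$ rounds of $\cT(I)$ is $N(0,\sigma^2/q)$. It exceeds $\sigma\sqrt{8L/q}$ in absolute value with probability at most $2e^{-4L}$. There are at most $2n^2$ pairs $(I,q)$, so the event $G$ that no such excess occurs has probability at least $1-4n^2e^{-4L}\ge1-\delta/2$. On $G$, if $t\in\cT(I)$ is preceded by exactly $q$ rounds of $\cT(I)$, then
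\[
|d_{t,I}|\le B\quad(q=0),\qquad |d_{t,I}|\le\omega(I)+\sigma\sqrt{8L/q}\quad(q\ge1).
\]
By \eqref{eq:eta}, on $G$ we therefore have $\eta d_{t,I}^2\le1$ whenever $I$ is awake, and
\begin{equation}\label{eq:expert}
\sum_{t\in\cT(I)}d_{t,I}^2\le\frac1\eta+2|\cT(I)|\,\omega(I)^2+\sum_{q=1}^n\frac2{\eta q}\le2|\cT(I)|\,\omega(I)^2+\frac{5L}\eta .
\end{equation}

\noindent\emph{The weights.}
For $t\in\cT(I)$, the update \eqref{eq:saa} reads
\[
r_{t,I}:=\frac{u_{t,I}}{u_{t+1,I}}=\sum_{J\in A_t}w_{t,J}\,e^{\eta(\epsilon_t-d_{t,I})^2-\eta(\epsilon_t-d_{t,J})^2},
\]
where the $w_{t,J}$ and $d_{t,J}$ are functions of $\epsilon_1,\dots,\epsilon_{t-1}$. Let $m_{t,I}\in(0,\infty)$ be the mean of $r_{t,I}$ over $\epsilon_t$, with the earlier noise held fixed. We do not condition on $G$. Integrating out $\epsilon_n,\dots,\epsilon_1$ in turn shows that
\[
Z_I=\prod_{t\in\cT(I)}\frac{r_{t,I}}{m_{t,I}}
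\]
has mean $1$. By Markov's inequality and $|\cE|\le2n$, the event $H$ that $Z_I\le4n/\delta$ for all $I\in\cE$ has probability at least $1-\delta/2$.

Now fix an outcome in $G\cap H$. Since sleeping weights do not change, the ratios $r_{t,I}$ telescope. Since $G$ holds, Lemma~\ref{lem:round} bounds every $m_{t,I}$. Thus
\[
\frac1{2n}\le\frac{u_{1,I}}{u_{n+1,I}}=Z_I\prod_{t\in\cT(I)}m_{t,I}
\le\frac{4n}\delta\exp\bigg(\frac\eta2\sum_{t\in\cT(I)}\big(3d_{t,I}^2-(\hat y_t-\theta_t)^2\big)\bigg).
\]
Taking logarithms and using $\log(8n^2/\delta)\le3L$ gives
\[
\sum_{t\in\cT(I)}(\hat y_t-\theta_t)^2\le3\sum_{t\in\cT(I)}d_{t,I}^2+\frac{6L}\eta,
\]
and \eqref{eq:expert} finishes the proof.
\end{proof}

\subsection{Proof of the main result: Theorem~\ref{thm:main}}

\begin{proof}
Let $M=1+(nC_n^2/\Lambda)^{1/3}$. Call a dyadic interval $I$ \emph{flat} if $I\subseteq[n]$ and $\omega(I)\le C_n/M$. Every singleton in $[n]$ is flat, and dyadic intervals are nested or disjoint. So the maximal flat intervals form a partition $\cP\subseteq\cE$ of $[n]$.

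The parent of a member of $\cP$ meets $[n]$ and is not flat. Hence it contains $0$, or contains $n+1$, or lies in $[n]$ and has oscillation greater than $C_n/M$. Dyadic intervals of a given length are disjoint, so at most two of them are of the first two kinds and, by \eqref{eq:tv}, at most $M$ are of the third. Each parent has two halves, so $\cP$ has at most $2(M+2)$ members of each length. Therefore
\[
|\cP|\le2(M+2)\log_2(2n)\le3(M+2)L .
\]
Sum Lemma~\ref{lem:interval} over $\cP$ and use $\sum_{I\in\cP}|\cT(I)|=n$. With probability at least $1-\delta$,
\begin{equation}\label{eq:tradeoff}
\sum_{t=1}^n(\hat y_t-\theta_t)^2\le\frac{6nC_n^2}{M^2}+63(M+2)\Lambda .
\end{equation}
By the choice of $M$, the right side is at most $69\,\Lambda^{2/3}n^{1/3}C_n^{2/3}+189\,\Lambda$.
\end{proof}

\end{document}
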